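# An Exact Sparsity Law for FTRL-Proximal and Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the model learned by FTRL-Proximal and regularized dual averaging (RDA) with $L_1$ regularization. On high-dimensional least-squares problems, once the number of examples is a large multiple of the dimension, the weight vector is close in normalized Wasserstein distance to a vector with independent coordinates. Each coordinate has an explicit spike-and-slab law, which does not depend on the correlations between features. The law has one unknown, a temperature, which solves a scalar equation. This gives asymptotically exact formulas for the sparsity, the false positive rate and the loss, with no irrepresentability condition and no model for the labels.

We then use the law to compare algorithms on individual problems. Implicit updates have strictly smaller limiting loss and fewer false positives than linearized updates at the same learning rate. When no single feature is strongly predictive, FOBOS is either almost fully dense or no better than the zero model, whatever its penalty. For well-specified logistic regression, the same law holds to leading order in the learning rate.

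**Keywords:** online learning, follow-the-regularized-leader, sparsity, implicit updates, high-dimensional asymptotics

## 1 Introduction

We study online learning of a linear model with $n$ features. On round $t$ the learner holds a weight vector $x_t\in\mathbb R^n$, suffers a convex loss $f_t(x_t)$ on a fresh example, and updates. When $n$ is large we also want most weights to be zero. Three standard algorithms use an $L_1$ penalty for this:

- FTRL-Proximal (McMahan and Streeter, 2010; McMahan, 2010), which is used at scale for click prediction (McMahan et al., 2013).
- Regularized dual averaging, or RDA (Xiao, 2010).
- FOBOS (Duchi and Singer, 2009), the proximal form of gradient descent.

McMahan (2010) wrote all three as instances of one update, and extended that update to implicit steps and general penalty schedules. He closed with three questions. How sparse are the iterates? Does the one-step advantage of an implicit update survive over a whole run? And how can we compare algorithms on a non-linear loss, given that they see different gradients?

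We answer these questions for high-dimensional least squares by finding the law of the iterate. For example, FTRL-Proximal and RDA with threshold $\lambda$ give nonzero weight to a fraction
$$
\frac{\sqrt{2\pi\tau}}{\sqrt{2\pi\tau}+2\lambda}
$$
of the irrelevant features. For the usual linearized update, $\tau$ is half the learning rate times the mean squared prediction error, so the learner can observe it. The formula is the same whether or not the irrelevant features are correlated with the relevant ones. The batch Lasso behaves differently: its exact asymptotics (Bayati and Montanari, 2012; Celentano et al., 2023) depend on the covariance matrix.

**Relation to earlier work.** Lee and Wright (2012) and Duchi and Ruan (2021) prove that dual averaging eventually identifies a nondegenerate active set in fixed dimension. Poon et al. (2018) show that proximal stochastic gradient descent need not. Steinhardt et al. (2014) control the support of FTRL-Proximal in high dimension under an irrepresentability condition. Chao and Cheng (2019) derive a diffusion limit for RDA in fixed dimension as the step size vanishes, and analyze its long-run support for diagonal covariance. Hu and Chklovskii (2014) study the bias and mean-square error of the constant-parameter algorithm as an adaptive filter. For implicit updates, Toulis and Airoldi (2017) prove stability and asymptotic normality, and Campolongo and Orabona (2020) prove improved regret bounds for slowly varying losses.

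The closest work in technique concerns high-dimensional scaling limits. Wang et al. (2017) obtain a PDE for a FOBOS-like method with independent features. Collins-Woodfin and Paquette (2023) and García Malaxechebarría et al. (2026) obtain stochastic differential equations for gradient descent on least squares and on diagonal linear networks. To our knowledge, no earlier result gives the sparsity of FTRL-Proximal or RDA at a non-vanishing learning rate with correlated features.

## 2 Algorithms and Limit Laws

We write $|v|$ for the Euclidean norm, $|v|_1$ for the $L_1$ norm, and $\|v\|=|v|/\sqrt n$. The losses are $f_t(x)=\frac{w_t}{2}(a_t\cdot x-y_t)^2$, where the triples $(a_t,y_t,w_t)$ are independent copies of $(a,y,w)$. We fix a constant $K\ge2$ and make three assumptions.

- **Features.** We have $a=H^{1/2}\xi/\sqrt n$, where $H$ has unit diagonal and eigenvalues in $[1/K,K]$. The vector $\xi$ has a density, mean zero and identity covariance. Its law $\mu$ satisfies the transport inequality $\mathrm T(K)$, meaning $W_2^2(\nu,\mu)\le 2K\,\mathrm{KL}(\nu\,|\,\mu)$ for all $\nu$. This holds for Gaussian and strongly log-concave laws, and under any log-Sobolev inequality with constant $K$.
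- **Labels.** We have $\mathbb E e^{|y|/K}\le2$, and $y$ may depend on $a$ in any way. The minimizer of $\mathbb E(a\cdot x-y)^2$ is $x^*$, and the minimum value is $\sigma^2\ge1/K$.
- **Weights.** The importance weight $w\in[1/K,1]$ is independent of $(a,y)$. The main case is $w\equiv1$.

The excess loss is
$$\mathcal R(x)=\mathbb E(a\cdot x-y)^2-\sigma^2=(x-x^*)^\top H(x-x^*)/n.$$

### 2.1 Linearized and Implicit Updates

The algorithms start at $x_1=0$ and play
$$
x_{t+1}=\arg\min_x\ \sum_{j\le t}\nabla f_j(x_{j+\theta})\cdot x+\alpha_{1:t}|x|_1+\frac12\sum_{j\le t}\big(\eta_j^{-1}-\eta_{j-1}^{-1}\big)|x-o_j|^2 .
$$
Here $\eta_t$ is a non-increasing learning rate, $\eta_0^{-1}=0$, and $\alpha_{1:t}=\alpha_1+\dots+\alpha_t$ is the cumulative penalty. RDA takes $o_j=0$ and FTRL-Proximal takes $o_j=x_j$. The update is *linearized* if $\theta=0$ and *implicit* if $\theta=1$. The implicit update is computed by putting $f_t(x)$ in place of the last linear term.

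Let $\lambda_t=\eta_t\alpha_{1:t}$, and let $S_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$ act coordinatewise. Completing the square gives $z_1=0$ and
$$
x_{t+1}=S_{\lambda_t}(z_{t+1}),\qquad z_{t+1}=z_t+d_t+s_ta_t,\qquad s_t=\eta_tw_t(y_t-a_t\cdot x_{t+\theta}), \tag{1}
$$
where $d_t=(1-\eta_t/\eta_{t-1})(o_t-z_t)$.

We assume $\eta_t\in[1/K,\bar\eta]$ and $\lambda_t\in[0,K]$ for $t\le T$. The limit $\bar\eta$ is $1-1/K$ for linearized updates, $2-1/K$ for implicit updates with $w\equiv1$, and $1/5$ for implicit updates with general weights. Since $|a|\approx1$, these are large steps: at rate $1$, unpenalized gradient descent fits each example almost exactly. We also assume
$$
|\eta_t-\eta_{t-1}|+|\lambda_t-\lambda_{t-1}|\le\varepsilon/n\quad(2\le t\le T),\qquad 1/n\le\varepsilon\le\varepsilon_0,
$$
for a small $\varepsilon_0$ depending only on $K$.

A constant rate with a fixed total penalty has $\varepsilon=1/n$. A per-round penalty $\alpha_t\propto1/T$ with $\eta_t\propto(1+t/T)^{-1/2}$ has $\varepsilon=O(n/T+1/n)$. From now on $\eta=\eta_T$ and $\lambda=\lambda_T$. The letters $c,C$ denote positive constants that depend only on $K$ and may change between lines.

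### 2.2 Motivation for a Product Law

Define the convex function $U(z)=\sum_iU_i(z_i)$ by
$$
U_i(z)=\tfrac12\big(S_\lambda(z)-x_i^*\big)^2+\lambda|x_i^*|-x_i^*\big(z-S_\lambda(z)\big). \tag{2}
$$
Its gradient is $\nabla U(z)=S_\lambda(z)-x^*$. Its minimum is $0$, attained at $z^*=x^*+\lambda\operatorname{sign}(x^*)$. Let $\pi_\tau$ be the product measure with density proportional to $e^{-U/\tau}$.

Heuristically, the step in (1) has mean proportional to $-H\nabla U(z_t)$ and covariance roughly proportional to $H$. A diffusion with these coefficients has an invariant law of the form $\pi_\tau$ for every $H$. For $\lambda=0$, this cancellation explains the classical isotropic error of least-mean-squares filters (Widrow et al., 1976; see also Mandt et al., 2017). It survives thresholding because (1) never thresholds the state $z_t$.

The difficulty is that the temperature $\tau$ is not constant. The noise grows with the current loss, and the implicit step depends discontinuously on the current support. We must show that this feedback settles, uniformly over $H$.

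### 2.3 Summary of Results

Let $Z\sim\pi_\tau$ and $b=x_i^*$. Up to normalization, $S_\lambda(Z_i)$ has density $e^{-(x-b)^2/2\tau}$ where $xb\ge0$, and the same density times $e^{-2\lambda|b|/\tau}$ where $xb<0$. It also has an atom at zero. Integrating (2) shows that the probability $p_\tau(b)$ of being nonzero satisfies
$$
\frac{1-p_\tau(b)}{p_\tau(b)}=\frac{e^{-b^2/2\tau}\,\frac{\tau}{|b|}\big(1-e^{-2\lambda|b|/\tau}\big)}{\sqrt{2\pi\tau}\,\big[\Phi(|b|/\sqrt\tau)+e^{-2\lambda|b|/\tau}\Phi(-|b|/\sqrt\tau)\big]},
$$
where $\Phi$ is the normal distribution function. At $b=0$ the ratio is $2\lambda/\sqrt{2\pi\tau}$. Put $m_\tau=\frac1n\sum_ip_\tau(x_i^*)$.

When a fraction $m$ of the weights is nonzero, the effective step size will turn out to be $\gamma(w,m)=\eta w/(1+\theta\eta wm)$. Define
$$
A(m)=\mathbb E\gamma(w,m),\qquad D(m)=\mathbb E\gamma(w,m)^2,\qquad g(m)=\frac{2A(m)}{D(m)}-m .
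$$
The *temperature* is the solution of
$$
\tau\,g(m_\tau)=\sigma^2, \tag{3}
$$
which is unique by Lemma 9. For $w\equiv1$, the equation is $\tau(2-\eta m_\tau)=\eta\sigma^2$ for linearized updates and $\tau(2+\eta m_\tau)=\eta\sigma^2$ for implicit updates.

**Corollary 1.** *Let $\tau$ solve (3). For FTRL-Proximal and RDA, and any fixed $I\subseteq\{1,\dots,n\}$,*
$$
\frac1n\#\{i\in I:x_{T+1,i}\ne0\}\approx\frac1n\sum_{i\in I}p_\tau(x_i^*),\qquad \mathcal R(x_{T+1})\approx\tau m_\tau .
$$
*In both formulas the expected absolute error is at most $C(e^{-cT/n}+\varepsilon^c)$.*

For $w\equiv1$, the limiting excess loss is therefore $\sigma^2\eta m_\tau/(2\mp\eta m_\tau)$, with the minus sign for linearized updates. In equilibrium, sparser models have smaller loss. A larger $\lambda$ can lengthen the time needed to get there. The corollary follows from our main result.

**Theorem 2.** *Let $\tau$ solve (3). There is a coupling of $z_{T+1}$ with $Z\sim\pi_\tau$ such that*
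$$
\mathbb E\|x_{T+1}-S_\lambda(Z)\|^2\le\mathbb E\|z_{T+1}-Z\|^2\le C\big(e^{-cT/n}+\varepsilon^c\big).
$$

Given $x^*$ and $\sigma^2$, neither $\tau$ nor $\pi_\tau$ depends on $H$. The norm is normalized, so the theorem controls averages over coordinates and not any single coordinate. Section 5 compares implicit and linearized updates, and treats FOBOS and log-loss.

### 2.4 Notation and Technical Background

We write $\mathbb E_t$ for expectation given the rounds before $t$, and $\mathrm{Ent}$ for Shannon entropy. We write $m(z)$ for the fraction of coordinates with $|z_i|>\lambda$. We use the following known results.

**Theorem 3.**

**A.** (Talagrand, 1996; Otto and Villani, 2000; Bakry et al., 2014, Chapters 5 and 9.) *The standard Gaussian satisfies $\mathrm T(1)$. The inequality $\mathrm T(K)$ implies sub-Gaussian concentration of Lipschitz functions and the Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$. A product of densities proportional to $e^{-V_i-F_i}$, with each $V_i$ $\kappa$-strongly convex and $\sup F_i-\inf F_i\le\beta$, satisfies $\mathrm T(e^\beta/\kappa)$.*

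**B.** (Courtade et al., 2019, Theorem 4.1.) *A sum of $N$ independent centered isotropic vectors in $\mathbb R^n$, each with a density and Poincaré constant $K$, has squared $W_2$ distance at most $(K-1)n$ from $\mathcal N(0,NI)$.*

**C.** (Fradelizi et al., 2016, Theorems 2.3 and 4.1.) *If $X$ has density proportional to $e^{-V}$ on $\mathbb R^n$ with $V$ convex, then $\operatorname{Var}V(X)\le n$. For $\beta<1$,*
$$\log\mathbb Ee^{\beta(V(X)-\mathbb EV(X))}\le-n\big(\beta+\log(1-\beta)\big).$$

**D.** (Ambrosio et al., 2008, Chapter 11, after the substitution $z\mapsto P^{-1/2}z$.) *Let $P$ be positive definite and $A,\tau>0$. Let $\rho_v$ be the law of a solution of $dY=-AP\nabla U(Y)\,dv+\sqrt{2A\tau}P^{1/2}dB$ with finite initial second moment. Let $W_P$ be the Wasserstein distance for the squared norm $z^\top P^{-1}z$, and let $\mathcal F(\rho)=\int U\,d\rho+\tau\int\rho\log\rho$. If $\nu$ has finite second moment and entropy, then $W_P^2(\rho_v,\nu)$ is continuous, and locally absolutely continuous for $v>0$. Almost everywhere,*
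$$\tfrac12\tfrac{d}{dv}W_P^2(\rho_v,\nu)\le A\big(\mathcal F(\nu)-\mathcal F(\rho_v)\big).$$

Suppose $X$ satisfies $\mathrm T(K)$ and $\omega$ is discrete. The law of $X$ given $\omega=\omega_0$ has relative entropy at most $\log(1/\mathbb P(\omega=\omega_0))$ with respect to the law of $X$. Coupling optimally for each $\omega_0$ gives a copy $X'$ of $X$, independent of $\omega$, with
$$
\mathbb E|X-X'|^2\le2K\,\mathrm{Ent}(\omega). \tag{4}
$$

For fixed $x\in\mathbb R^n$ and $\beta\in[0,1]^n$, and any scalar random variable $r$, part A and Cauchy–Schwarz give
$$
\mathbb E|a\cdot x|^p\le C_p\|x\|^p,\qquad \|\mathbb E[ra]\|\le\frac Cn(\mathbb Er^2)^{1/2},\qquad \mathbb E\Big(\sum_i\beta_ia_i^2-\frac1n\sum_i\beta_i\Big)^2\le\frac Cn. \tag{5}
$$
In particular $|a|$ and $n\sum_ia_i^4$ have bounded moments. Also $\|x^*\|\le C$, because $\mathbb E(a\cdot x^*)^2\le\mathbb Ey^2$.

We call a random variable *tame* if each $L^p$ norm is at most $C_p\log^{C_p}(1/\varepsilon)$, and *negligible* if each is at most $C_p\varepsilon^{c_p}$. These bounds need only hold for $\varepsilon$ small in terms of $p$ and $K$; the proofs use finitely many $p$. For vectors, both words refer to $\|\cdot\|$. By Hölder's inequality, a tame variable times a negligible one is negligible, and a tame variable with $L^1$ norm at most $C\varepsilon^c$ is negligible.

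## 3 The Leader Follows a Langevin Diffusion

Suppose $T\ge2n$, and let $N_0=\lceil n^{1/4}\rceil$. The *window* consists of the last $N$ rounds, where $N$ is the largest multiple of $N_0$ not exceeding $\min\{T,n\log(1/\varepsilon)\}$. Put $L=N/n\ge1$ and $z(v)=z_{T+1-N+\lfloor nv\rfloor}$ for $v\in[0,L]$. A quantity indexed by time is *negligible on average* if it is negligible at an independent uniform time in the window.

**Theorem 4.** *On an enlarged probability space there are piecewise constant random functions $\hat m(v)\in[0,1]$ and $\hat R(v)\ge0$, and a Brownian motion $B$ independent of the $\sigma$-field $\mathcal G$ generated by $z(0),\hat m,\hat R$, with the following property. Let*
$$
dY=-A(\hat m)H\nabla U(Y)\,dv+\sqrt{D(\hat m)(\sigma^2+\hat R)}\,H^{1/2}dB,\qquad Y(0)=z(0). \tag{6}
$$
*Uniformly in $v$, both $Y(v)$ and $\hat R(v)$ are tame, and $Y(v)-z(v)$ is negligible. The differences $\hat m-m(Y)$ and $\hat R-\mathcal R(S_\lambda(Y))$ are negligible on average.*

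Given $\mathcal G$, the process $Y$ has deterministic coefficients. The proof comes at the end of the section, after four lemmas.

We first make the step explicit. Let $\tilde x_t=x_t$ if $\theta=0$, and $\tilde x_t=S_{\lambda_t}(z_t+d_t)$ if $\theta=1$. This vector is determined by the past, and
$$
\|d_t\|+\|S_{\lambda_t}(z_t+d_t)-x_t\|\le C\varepsilon(1+\|z_t\|)/n. \tag{7}
$$
Let $\beta_{t,i}$ be the fraction of the segment from $z_{t,i}+d_{t,i}$ to $z_{t+1,i}$ that lies outside $[-\lambda_t,\lambda_t]$, and let $q_t=\sum_i\beta_{t,i}a_{t,i}^2$. For $\theta=1$ we have $a_t\cdot(x_{t+1}-\tilde x_t)=s_tq_t$. So in both cases
$$
s_t=\frac{\eta_tw_t}{1+\theta\eta_tw_tq_t}\,(y_t-a_t\cdot\tilde x_t). \tag{8}
$$

**Lemma 5.** *For each $p$ and sufficiently small $\varepsilon$, throughout the run $\mathbb E\|z_t\|^p\le C_p$, $\mathbb E|s_t|^p\le C_p$ and $\mathbb E_ts_t^2\ge c$.*

*Proof.* Let $Q_t=1+\|x_t\|^2$, and note that $\|z_t\|\le\|x_t\|+K$. The residual $r=y_t-a_t\cdot\tilde x_t$ has $\mathbb E_tr^2=\sigma^2+\mathcal R(\tilde x_t)\ge cQ_t$ and $\mathbb E_t|r|^p\le C_pQ_t^{p/2}$. By (8), $c|r|/(1+|a_t|^2)\le|s_t|\le2|r|$. Cauchy–Schwarz then gives
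$$\mathbb E_ts_t^2\ge\frac{c\,(\mathbb E_tr^2)^2}{\mathbb E_t[r^2(1+|a_t|^2)^2]}\ge cQ_t.$$

The function $F(z)=\frac12|S_{\lambda_t}(z)|^2$ is convex, with 1-Lipschitz gradient $S_{\lambda_t}$. We have $F(z_{t+1})=\frac12|x_{t+1}|^2$, and (7) gives $F(z_t+d_t)=\frac12|x_t|^2+O(\varepsilon Q_t)$.

For $\theta=1$, convexity bounds $F(z_{t+1})-F(z_t+d_t)$ by $s_ta_t\cdot x_{t+1}$. For $\theta=0$, smoothness bounds it by $s_ta_t\cdot x_t+\frac12s_t^2|a_t|^2$, plus a term of conditional mean $O(\varepsilon Q_t)$. Substitute $a_t\cdot x_{t+\theta}=y_t-s_t/(\eta_tw_t)$ and use $\eta_tw_t\le1+\theta$. In both cases the main term is at most
$$
s_ty_t-\tfrac12s_t^2+s_t^2\big||a_t|^2-1\big|\le y_t^2-\tfrac14s_t^2+s_t^2\big||a_t|^2-1\big|.
$$
By (5), the last term has conditional mean $O(Q_t/\sqrt n)$. Hence $\mathbb E_t[Q_{t+1}-Q_t]\le(C-cQ_t)/n$.

Smoothness also gives $\mathbb E_t|Q_{t+1}-Q_t|^p\le C_p(Q_t/n)^p$. Expanding an integer power yields $\mathbb E_tQ_{t+1}^p\le(1-c/n)Q_t^p+C_p/n$ for large $n$. Iterating proves the lemma. ∎

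The next lemma shows that few coordinates sit near the threshold, where $m(z)$ jumps.

**Lemma 6.** *Let an adapted sequence $z_{t+1}=z_t+d_t+s_ta_t$ satisfy the conclusions of Lemma 5, with $\mathbb E\|d_t\|\le M/n$. Fix $\ell\in\mathbb R$ and $\delta\ge n^{-3/8}$, and let $I_t=\{i:|z_{t,i}-\ell|\le\delta\}$. Over any $n$ or more consecutive rounds, the average of $\mathbb E|I_t|/n$ is at most $C\delta(1+M)+Cn^{-1/4}$.*

*Proof.* We use a discrete form of Tanaka's formula. Let $\phi'(\ell)=0$, with $\phi''=1$ on $[\ell-2\delta,\ell+2\delta]$ and $\phi''=0$ elsewhere. Then $|\phi'|\le2\delta$, and
$$
\sum_i\big(\phi(z_{t+1,i})-\phi(z_{t,i})\big)\ge s_ta_t\cdot\phi'(z_t)+\frac12\sum_{i\in I_t}\min\{s_t^2a_{t,i}^2,\delta^2\}-2\delta n\|d_t\|.
$$
By (5), the first term has mean at least $-C\delta$. For the second, use $\min\{r^2,\delta^2\}\ge r^2-r^4/\delta^2$, the last bound in (5), and $\mathbb E_ts_t^2\ge c$. Its mean is at least $c\,\mathbb E|I_t|/n-Cn^{-1/2}-C/(n\delta^2)$. Summed over the rounds, the left side telescopes and has mean at most $C\delta n$. Divide by the number of rounds. ∎

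We use the following consequence. If $\kappa_t\in[0,\infty)^n$ is negligible uniformly in $t$, then
$$
\tfrac1n\#\{i:\operatorname{dist}(z_{t,i},\{\pm\lambda\})\le\kappa_{t,i}\}\ \text{ is negligible on average.} \tag{9}
$$
Indeed, it is at most $\|\kappa_t\|/\delta$ plus the fraction of coordinates within $\delta$ of $\pm\lambda$. Take $\delta$ to be a small power of $\varepsilon$.

The next lemma is the reason we need no model for the labels.

**Lemma 7.** *Let $r$ be a scalar with $\mathbb Er^8\le1$, jointly distributed with $\xi$ in any way, and let $(r_j,\xi_j)$ be independent copies of the pair. There is a coupling with a standard Gaussian vector $G$ such that*
$$
\mathbb E\Big\|N_0^{-1/2}\sum_{j\le N_0}\big(r_j\xi_j-\mathbb E[r\xi]\big)-(\mathbb Er^2)^{1/2}G\Big\|^2\le CN_0^{-1/3}.
$$

*Proof.* Let $M=\lceil N_0^{1/6}\rceil$. Let $\hat r$ be the multiple of $1/M$ in $[-M,M]$ nearest to $r$. Then $r-\hat r$ has $L^4$ norm at most $2/M$, and $\hat r$ takes at most $2M^2+1$ values. By (4), there is a copy $\xi'$ of $\xi$, independent of $\hat r$, with
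$$\mathbb E\|r\xi-\hat r\xi'\|^2\le CM^{-2}+CM^2(\log M)/n\le CN_0^{-1/3}.$$
Since $\hat r\xi'$ is centered and variances add, the same bound holds for the distance between our normalized sum and $N_0^{-1/2}\sum_j\hat r_j\xi_j'$.

Condition on the $\hat r_j$, group the terms by their value, and apply Theorem 3B independently to each group. This couples the new sum with $(N_0^{-1}\sum_j\hat r_j^2)^{1/2}G$, where $G$ is independent of the $\hat r_j$. The squared error is at most $CM^4/N_0$. Replacing the scalar factor by $(\mathbb Er^2)^{1/2}$ costs a further $CN_0^{-1/2}+CM^{-2}$. ∎

**Lemma 8.** *Let $P$ be symmetric with eigenvalues in $[c,C]$, and let $0\le A(v)\le A_0$. For $j=1,2$, suppose $Y_j(v)=X_j(v)-\int_0^vAP\nabla U(Y_j)$, with locally bounded paths $X_j$. Then*
$$\|Y_1(v)-Y_2(v)\|\le\|X_1(v)-X_2(v)\|+CA_0\int_0^v\|X_1-X_2\|.$$

*Proof.* The path $\delta=(Y_1-X_1)-(Y_2-X_2)$ is absolutely continuous and starts at zero. Since $\nabla U$ is monotone and 1-Lipschitz,
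$$\tfrac12\tfrac d{dv}\delta^\top P^{-1}\delta\le-A\,\delta\cdot\big(\nabla U(Y_1)-\nabla U(Y_2+\delta)\big)\le A_0|\delta|\,|X_1-X_2|.$$
Integrate the resulting bound on the derivative of $(\delta^\top P^{-1}\delta)^{1/2}$. ∎

**Proof of Theorem 4.** Cut the window into blocks of $N_0$ rounds, each of duration $h=N_0/n$. Let $\zeta_j$ be the state at the start of block $j$, and let $R_j=\mathcal R(S_\lambda(\zeta_j))$. On this block, set $\hat m=m(\zeta_j)$ and $\hat R=\lfloor nR_j\rfloor/n$.

*Freezing the step.* For $t$ in block $j$, define
$$s_t^0=\gamma\big(w_t,m(\zeta_j)\big)\big(y_t-a_t\cdot S_\lambda(\zeta_j)\big).$$
Each increment of $z_t$ has normalized norm $n^{-1/2}$ times a tame variable, so $z_t-\zeta_j$ is negligible. So is the vector
$$\kappa_{t,i}=|z_{t,i}-\zeta_{j,i}|+|d_{t,i}|+|s_ta_{t,i}|+|\lambda_t-\lambda|.$$
Put $\beta_i^0=\mathbf 1\{|\zeta_{j,i}|>\lambda\}$. We have $\beta_{t,i}=\beta_i^0$ unless $z_{t,i}$ is within $\kappa_{t,i}$ of $\pm\lambda$. Moreover,
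$$
|q_t-m(\zeta_j)|\le\|\beta_t-\beta^0\|\Big(n\sum_ia_{t,i}^4\Big)^{1/2}+\Big|\sum_i\beta_i^0a_{t,i}^2-m(\zeta_j)\Big|.
$$
By (9) and (5), this is negligible on average. The vector $\tilde x_t-S_\lambda(\zeta_j)$ is negligible and determined by the past, so its inner product with $a_t$ is negligible. Since $|\eta_t-\eta|\le\varepsilon L$, equation (8) shows that $s_t-s_t^0$ is negligible on average.

Split any partial sum of $(s_t-s_t^0)a_t$ into conditional means and a martingale. By (5), the means contribute at most $\frac Cn\sum_t(\mathbb E(s_t-s_t^0)^2)^{1/2}$ to the expected norm. The martingale has expected squared norm at most $\frac1n\sum_t\mathbb E[(s_t-s_t^0)^2|a_t|^2]$. Both are at most $C\varepsilon^c$.

*Gaussian increments.* Given the past at the start of block $j$, the vectors $s_t^0a_t$ in the block are independent and identically distributed. Their sum has mean $-hA(m(\zeta_j))H\nabla U(\zeta_j)$. The scalar $s_t^0$ has second moment $D_j=D(m(\zeta_j))(\sigma^2+R_j)$, and its $L^8$ norm is at most $C(1+\|\zeta_j\|)$.

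Apply Lemma 7 conditionally, one block after another. This replaces the centered block sums by $\sqrt{hD_j}H^{1/2}G_j$. Each $G_j$ is standard Gaussian given the past, so the $G_j$ are independent of each other and of $z(0)$. The errors are martingale differences, and each of their partial sums has expected squared norm at most $CLN_0^{-1/3}$.

*Decoupling the coefficients from the noise.* On each block, $n\hat m$ and $n\hat R$ are nonnegative integers with mean at most $Cn$. Each therefore has entropy at most $C\log n$. So the whole list $\omega=(\hat m,\hat R)$ has entropy at most $CLn^{3/4}\log n$.

Apply (4) to $(G_j)_j$, conditionally on $z(0)$. We obtain independent standard Gaussian vectors $G_j'$, jointly independent of $\mathcal G$, with $\mathbb E\sum_j\|G_j-G_j'\|^2\le CLn^{-1/4}\log n$. Replacing $G_j$ by $G_j'$ changes a partial sum by at most
$$C\Big(\sum_jhD_j\Big)^{1/2}\Big(\sum_j\|G_j-G_j'\|^2\Big)^{1/2},$$
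which has mean at most $C\varepsilon^c$. Replacing $R_j$ by $\hat R$ costs at most $CL/(n\sqrt h)$ in mean. Let $B$ have increments $\sqrt hG_j'$, filled in with independent Brownian bridges.

*Comparison.* Within a block, both $z(v)$ and $B(v)$ move by negligible amounts. Hence $z(v)$ satisfies the integral form of (6), up to an additive error of expected norm at most $C\varepsilon^c$ at every $v$. Lemma 8 gives $\mathbb E\|Y(v)-z(v)\|\le C\varepsilon^c$.

Comparing $Y$ with the constant path $z^*$ in Lemma 8 shows that $Y(v)$ is tame. Thus $Y(v)-z(v)$ is negligible, and so is $\hat R-\mathcal R(S_\lambda(Y))$. For $\hat m-m(Y)$, apply (9) with $\kappa_i=|Y_i(v)-z_i(v)|+|z_i(v)-\zeta_{j,i}|$. ∎

## 4 Convergence Analysis

In this section we prove Theorem 2 and Corollary 1. We begin with properties of the limit.

**Lemma 9.**

**(a)** *On $[0,1]$, the functions $A,D,g$ lie in $[c,C]$, and $|g'|\le g$. For implicit updates with $\eta\le1/5$, we have $|g'|\le2g/5$.*

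**(b)** *Let $\tau>0$ and $Z\sim\pi_\tau$. Then $S_\lambda(Z_i)$ has mean $x_i^*$ and variance $\tau p_\tau(x_i^*)$. Also $\mathbb EU_i(Z_i)\le\tau$, the density of $Z_i$ is at most $\tau^{-1/2}$, and $\pi_\tau$ satisfies $\mathrm T(2\tau e^{\lambda^2/2\tau})$.*

**(c)** *Both $\tau m_\tau$ and $\tau g(m_\tau)$ are strictly increasing in $\tau$. Equation (3) has a unique solution, which lies in $[c,C]$.*

*Proof.* (a) We have $c\le\gamma\le\eta/(1+\theta\eta m)$. This bounds $A$ and $D$, and gives $2/\eta+(2\theta-1)m\le g\le C$. In particular $g>1$. For linearized updates, $g'=-1$. For implicit updates, $\partial_m\gamma=-\gamma^2$, so
$$g'=\frac{4\,\mathbb E\gamma\,\mathbb E\gamma^3}{(\mathbb E\gamma^2)^2}-3.$$
This equals $1$ if $w\equiv1$. In general it is at least $1$ by Cauchy–Schwarz. Since $\gamma\le\eta$, it is at most $2\eta(g+m)-3$, which is at most $2g/5$ when $\eta\le1/5$.

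(b) Integration by parts gives
$$\mathbb EU_i'=0,\qquad \mathbb E(U_i')^2=\tau\,\mathbb EU_i'',\qquad \mathbb E[U_i'(Z_i)(Z_i-z_i^*)]=\tau.$$
The first two identities give the mean and variance. The third bounds $\mathbb EU_i$ by convexity. The density bound holds because $U_i\ge0$ and the normalizer is at least $\sqrt{\pi\tau/2}$.

Let $\phi(z)$ equal $z^2/4$ for $|z|\le2\lambda$ and $\lambda|z|-\lambda^2$ otherwise. The function $z^2/2-\phi(z)$ is $\frac12$-strongly convex, and exceeds $\frac12S_\lambda(z)^2$ by an amount in $[0,\lambda^2/2]$. Since $U_i-\frac12S_\lambda^2$ is affine, Theorem 3A gives the transport inequality.

(c) Write $p=p_\tau(x_i^*)$. Differentiation gives
$$\tau\,\partial_\tau p=\operatorname{Cov}\big(\mathbf 1\{|Z_i|>\lambda\},\,U_i/\tau\big).$$
This exceeds $-p$ by (b), so $\tau p$ is strictly increasing. Its absolute value is at most $\frac12$ by Theorem 3C. Hence $\frac d{d\tau}[\tau g(m_\tau)]\ge g-\frac12|g'|>0$. The bounds on $g$ finish the proof. ∎

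From here on, $\tau$ solves (3), $\pi=\pi_\tau$ and $g_0=g(m_\tau)$. For a law $\rho$ on $\mathbb R^n$, define
$$
k=\frac{\mathrm{KL}(\rho\,|\,\pi)}n,\qquad \Delta=\frac1{n\tau}\Big(\int U\,d\rho-\int U\,d\pi\Big),\qquad \bar m=\int m(z)\,d\rho(z).
$$
The next lemma says that the feedback through sparsity is weaker than the dissipation $k$. We prove it at the end of the section.

**Lemma 10.** *If $k<\infty$, then*
$$\Delta^2\le2(1+\Delta_+)k\qquad\text{and}\qquad-\Delta\big(g(\bar m)-g_0\big)\le(1-c)\,g_0k.$$

**Proof of Theorem 2.** The first inequality holds because $S_\lambda$ is 1-Lipschitz. For $T<2n$, the second follows from Lemmas 5 and 9(b).

Otherwise take $Y$ from Theorem 4 and condition on $\mathcal G$. Let $\rho_v$ be the conditional law of $Y(v)$. Let $k,\Delta,\bar m$ refer to $\rho_v$, and put $\bar R=\int\mathcal R(S_\lambda(z))\,d\rho_v$. Write $A=A(\hat m)$. On each block, (6) is the diffusion of Theorem 3D with $P=H$ and temperature
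$$
\hat\tau=\frac{\sigma^2+\hat R}{g(\hat m)+\hat m}\ge c(1+\hat R). \tag{10}
$$
Since $\hat m$ and $\hat R$ are $\mathcal G$-measurable, Theorem 4 and Jensen's inequality show that
$$\mathrm{err}=\hat\tau|\hat m-\bar m|+|\hat R-\bar R|$$
is negligible on average.

Each $U_i$ is continuously differentiable and piecewise quadratic, so Itô's formula applies to it. Since $H_{ii}=1$, it gives
$$\tau\Delta'=A(\hat\tau\bar m-\bar R).$$
From (10) and (3), we have $\hat\tau\,(g(\bar m)+\bar m)=\tau g_0+\bar R+O(\mathrm{err})$. Eliminating $\bar R$ gives
$$
(\hat\tau-\tau)\,g_0=-\hat\tau\big(g(\bar m)-g_0\big)-\tau\Delta'/A+O(\mathrm{err}). \tag{11}
$$

Let $\mathcal W=W_H^2(\rho_v,\pi)/n$. The definition of relative entropy gives $\int\rho_v\log\rho_v-\int\pi\log\pi=n(k-\Delta)$. Theorem 3D at temperature $\hat\tau$ therefore gives
$$
\tfrac12\mathcal W'\le A\big(-\hat\tau k+(\hat\tau-\tau)\Delta\big). \tag{12}
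$$
This acts as a regret inequality with comparator $\pi$, as in the analysis of Langevin algorithms by Durmus et al. (2019).

When we substitute (11) into (12), the term containing $\Delta'$ is a total derivative. We absorb it into the potential
$$V=\frac{\mathcal W}2+\frac{\tau\Delta^2}{2g_0}.$$
By Lemma 10, almost everywhere,
$$
V'\le-A\hat\tau\Big(k+\frac{\Delta(g(\bar m)-g_0)}{g_0}\Big)+C|\Delta|\,\mathrm{err}\le-c\hat\tau k+C|\Delta|\,\mathrm{err}.
$$

It remains to compare $\hat\tau k$ with $V$. Lemma 9(b) gives $\mathcal W\le Ck\le C\hat\tau k$. By (2) and (10), $1+\Delta_+\le C(1+\bar R)\le C(\hat\tau+\mathrm{err})$. Multiplying by $\Delta^2/(1+\Delta_+)\le\min\{2k,\Delta^2\}$ gives $\Delta^2\le C\hat\tau k+C\Delta^2\mathrm{err}$. Hence
$$V'\le-cV+C(1+\Delta^2)\,\mathrm{err}.$$

The last term is negligible on average because $\Delta$ is tame. Lemma 5 gives $\mathbb EV(0)\le C$. Integrating, we get
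$$\mathbb E\,\mathcal W(L)\le C(e^{-cL}+\varepsilon^c)\le C(e^{-cT/n}+\varepsilon^c).$$
Couple $Y(L)$ optimally with $Z\sim\pi$ given $\mathcal G$. Since $z_{T+1}-Y(L)$ is negligible, the theorem follows. ∎

**Proof of Corollary 1.** Let $\beta=\mathbb E\|z_{T+1}-Z\|$ and $\delta>0$. If exactly one of $x_{T+1,i}$ and $S_\lambda(Z_i)$ is zero, then either $Z_i$ is within $\delta$ of $\pm\lambda$ or $|z_{T+1,i}-Z_i|>\delta$. By Lemma 9(b), the expected fraction of such coordinates is at most
$$
\inf_{\delta>0}\big(4\delta/\sqrt\tau+\beta/\delta\big)=4(\beta/\sqrt\tau)^{1/2}. \tag{13}
$$
The $Z_i$ are independent, so the normalized count for $Z$ has standard deviation at most $n^{-1/2}$. This proves the first formula.

By independence and Lemma 9(b),
$$\mathbb E\mathcal R(S_\lambda(Z))=\frac1n\sum_iH_{ii}\,\tau p_\tau(x_i^*)=\tau m_\tau.$$
The Poincaré inequality for $\pi$ bounds the variance by $C/n$. Finally, use $|\mathcal R(x)-\mathcal R(x')|\le C\|x-x'\|(1+\|x\|+\|x'\|)$ and Cauchy–Schwarz. ∎

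**Proof of Lemma 10.** The variational formula for relative entropy and Theorem 3C give $k\ge\beta(1+\Delta)+\log(1-\beta)$ for all $\beta<1$. Hence $\Delta>-1$ and $k\ge\Delta-\log(1+\Delta)$. This implies the first claim.

If $\Delta\le0$, we get $|\Delta|\le\sqrt{2k}$. If $\Delta>0$, we get $\Delta\le\sqrt{2k}+k$, using $\log(1+r+r^2/2)\le r$ with $r=\sqrt{2k}$.

Put $\delta=\bar m-m_\tau$. Because $\pi$ is a product, the relative entropies of the marginals sum to at most $nk$. Pinsker's inequality then gives $|\delta|\le\sqrt{k/2}$. So
$$
|\delta\Delta|\le k\quad\text{if }\Delta\le0,\qquad |\delta\Delta|\le(1+|\delta|)k\quad\text{if }\Delta>0.
$$

There are three cases.

- For linearized updates, $g(\bar m)-g_0=-\delta$ and $\delta\le1-m_\tau$. So $\delta\Delta\le(2-m_\tau)k\le\eta g_0k$.
- For implicit updates with $w\equiv1$, $g(\bar m)-g_0=\delta\ge-m_\tau$. So $-\delta\Delta\le(1+m_\tau)k\le\frac{2\eta}{2+\eta}g_0k$.
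- For implicit updates with $\eta\le1/5$, Lemma 9(a) gives $|g(\bar m)-g_0|\le(e^{2/5}-1)g_0|\delta|$. So $|\Delta(g(\bar m)-g_0)|\le0.99\,g_0k$.

In each case the coefficient of $g_0k$ is at most $1-c$. ∎

## 5 Comparisons and Log-Loss

**Implicit versus linearized updates.** Lowering the learning rate reduces noise but slows learning. A fair comparison must therefore control the mean step size $A$, which sets the speed of (6).

**Corollary 11.** *Fix the data distribution and $\lambda>0$. Let the implicit update at rate $\eta$ have temperature $\tau$ and mean step size $A=A(m_\tau)$. Let the linearized update at an allowed rate $\eta'$ have temperature $\tau'$. If $\eta'\,\mathbb Ew\ge A$, then*
$$\tau'\ge\tau,\qquad \tau'm_{\tau'}\ge\tau m_\tau,\qquad p_{\tau'}(0)\ge p_\tau(0).$$
*All three are equalities if $w$ is constant and $\eta'w=A$. Otherwise all three are strict, and in particular they are strict when $\eta'=\eta$.*

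*Proof.* Let $g_{\rm lin}$ and $g_{\rm imp}$ be the two functions $g$, and let $\gamma=\gamma(w,m_\tau)$ be the implicit step size. First suppose $\eta'\mathbb Ew=A$. Since $\gamma/w$ strictly decreases in $w$, the mean-zero variable $\eta'w-\gamma$ changes sign once, from negative to positive. Since $\eta'w+\gamma$ strictly increases, $\mathbb E[(\eta'w)^2-\gamma^2]\ge0$, with equality exactly when $w$ is constant.

Thus $g_{\rm lin}(m_\tau)\le g_{\rm imp}(m_\tau)$, and increasing $\eta'$ strictly lowers the left side. Hence $\tau g_{\rm lin}(m_\tau)\le\sigma^2$. Now apply Lemma 9(c) and the formula for $p_\tau(0)$. ∎

With unit weights, the equilibrium gain from implicit updates is exactly that of changing the rate to $\eta/(1+\eta m_\tau)$. With varying weights, no allowed linearized update of the same speed can match it.

**FOBOS.** With rate $\eta$ and per-round threshold $\mu$, FOBOS plays $x_{t+1}=S_\mu(x_t-\eta\nabla f_t(x_t))$. By (5), the root mean square of the covariances $\mathbb E[ya_i]$ is $O(1/n)$. We assume that no feature exceeds this scale.

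**Theorem 12.** *Suppose $|\mathbb E[ya_i]|\le K/n$ for all $i$. Let $\eta\in[1/K,1-1/K]$, let $T\ge n\ge C$, and let $t$ be uniform on $\{1,\dots,T\}$.*

- *If $\mu\le n^{-3/4}$, the expected fraction of zero weights in $x_t$ is at most $Cn^{-1/8}$.*
- *If $\mu>n^{-3/4}$, then $\mathbb E\mathcal R(x_t)\ge\mathcal R(0)-Cn^{-1/4}$.*

*Proof.* With $s_t=\eta w_t(y_t-a_t\cdot x_t)$, soft thresholding gives
$$|x_{t+1}|^2+2\mu|x_{t+1}|_1\le|x_t+s_ta_t|^2.$$
The right side comes from one step of (1) with $\lambda_t=0$ and $d_t=0$. The proof of Lemma 5 therefore gives the same moment bounds for FOBOS. It also gives $\mathbb E|x_t+s_ta_t|^2\le\mathbb E|x_t|^2+C$.

If $\mu\le n^{-3/4}$, regard the thresholding as a perturbation $d_t$ with $\|d_t\|\le\mu$. Apply Lemma 6 to $x_t$ with $\ell=0$, $\delta=n^{-3/8}$ and $M=n^{1/4}$.

If $\mu>n^{-3/4}$, summing the display gives $\mathbb E|x_t|_1\le C/\mu$ at the random round $t$. Now use $\mathcal R(x)\ge\mathcal R(0)-2x\cdot\mathbb E[ya]\ge\mathcal R(0)-2K|x|_1/n$. ∎

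By Corollary 1, FTRL-Proximal and RDA avoid this choice. A small $\eta$ makes their limiting excess loss small, and a large $\lambda/\sqrt\tau$ removes almost all irrelevant features.

**Logistic regression.** Let $\varphi(r)=1/(1+e^{-r})$. Keep the assumption on the features, and suppose that $y\in\{0,1\}$ has $\mathbb P(y=1\mid a)=\varphi(a\cdot x^*)$, with $\|x^*\|\le K$. With constant $\eta$ and $\lambda$, the linearized algorithm for log-loss is (1) with $d_t=0$ and $s_t=\eta(y_t-\varphi(a_t\cdot x_t))$. We now allow $\eta$ to be arbitrarily small. The weights then fluctuate on the scale $\sqrt\eta$, so the error below is of lower order.

**Theorem 13.** *Let $\eta\le c$ and $\lambda\le K\sqrt\eta$. Let $n$ be large in terms of $\eta$ and $K$, and let $T\ge Cn\eta^{-1}\log(1/\eta)$. There is a coupling with $Z\sim\pi_{\eta/2}$ such that*
$$\mathbb E\|z_{T+1}-Z\|\le C\eta\log^2(1/\eta).$$
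*The first formula of Corollary 1 holds with $\tau=\eta/2$ and expected error at most $C\eta^{1/4}\log(1/\eta)$.*

*Proof.* Put $e_t=x_t-x^*$ and $u_t=U(z_t)/n$. By (2),
$$\tfrac12\|e_t\|^2\le u_t\le\tfrac12\|e_t\|^2+2\lambda\|e_t\|\le\|e_t\|^2+C\eta.$$
By (5) and the Paley–Zygmund inequality, with conditional probability at least $c$ we have both $|a_t\cdot e_t|\ge c\|e_t\|$ and $|a_t\cdot x^*|\le C$. Hence $\mathbb E_t[s_ta_t\cdot e_t]\le-c\eta\min\{\|e_t\|^2,\|e_t\|\}$. Smoothness gives $|n(u_{t+1}-u_t)-s_ta_t\cdot e_t|\le\frac12\eta^2|a_t|^2$, so
$$\mathbb E_t[u_{t+1}-u_t]\le\tfrac\eta n\big(C\eta-c\min\{u_t,\sqrt{u_t}\}\big).$$

Let $F(u)=\cosh\sqrt u-1\ge u/2$. It satisfies
$$F'\min\{u,\sqrt u\}\ge cF,\qquad F'\le1+F,\qquad F''\le C(1+F)/(1+u).$$
Also $|u_{t+1}-u_t|\le2\eta X\sqrt{1+u_t}/n$, where $X=|a_t\cdot e_t|/\|e_t\|+|a_t|^2$ is conditionally sub-exponential (read $0/0$ as $0$). The second-order Taylor remainder for $F$ thus has conditional mean at most $C\eta^2(1+F(u_t))/n^2$. This gives
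$$\mathbb E_tF(u_{t+1})\le(1-c\eta/n)F(u_t)+C\eta^2/n.$$
So $\mathbb E\|e_t\|^2\le C\eta$ once $t\ge Cn\eta^{-1}\log(1/\eta)$.

Take a final window of duration $L=C_1\eta^{-1}\log(1/\eta)$, rounded to whole blocks, that starts after this time. Define
$$J=\mathbb E[\varphi'(a\cdot x^*)\xi\xi^\top],\qquad \bar\jmath=\mathbb E\varphi'(a\cdot x^*),\qquad P=H^{1/2}JH^{1/2}.$$
The same Paley–Zygmund argument puts the eigenvalues of $J$ and $P$ in $[c,C]$. For symmetric $Q$, the Poincaré inequality gives
$$\operatorname{tr}Q(J-\bar\jmath I)=\operatorname{Cov}\big(\varphi'(a\cdot x^*),\,\xi^\top Q\xi\big)\le C(\operatorname{tr}Q^2)^{1/2}.$$
So $J^{1/2}-\sqrt{\bar\jmath}\,I$ has Frobenius norm at most $C$.

Let $s_t^0=\eta(y_t-\varphi(a_t\cdot x^*))$. The vectors $s_t^0a_t$ are independent and centered, and $\mathbb E(s_t^0)^2=\eta^2\bar\jmath$. Apply Lemma 7 on each block and use the Frobenius bound. The partial sums are then approximated by $\eta H^{1/2}J^{1/2}B(v)$, with an expected error that tends to zero as $n\to\infty$. Here $B$ is a Brownian motion independent of the state at the start of the window.

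Taylor's theorem and (5) give
$$\big\|\mathbb E_t[(s_t-s_t^0)a_t]+\tfrac\eta nPe_t\big\|\le\tfrac{C\eta}n\|e_t\|^2,\qquad \mathbb E_t\|(s_t-s_t^0)a_t\|^2\le\tfrac{C\eta^2}n\|e_t\|^2.$$
Thus $z(v)$ satisfies the integral form of
$$dY=-\eta P\nabla U(Y)\,dv+\eta H^{1/2}J^{1/2}dB$$
up to an error of expected norm at most $C(\eta^2L+\sqrt{\eta^3L})\le C\eta\log(1/\eta)$. With $Y(0)=z(0)$, Lemma 8 gives $\mathbb E\|z_{T+1}-Y(L)\|\le C\eta\log^2(1/\eta)$.

The diffusion $Y$ has noise covariance $\eta^2P$, and so has temperature $\eta/2$. Let $\rho_v$ be its law. By Theorem 3D and Lemma 9(b), $\mathcal W=W_P^2(\rho_v,\pi_{\eta/2})/n$ satisfies $\mathcal W'\le-c\eta\mathcal W$. Also $\mathcal W(0)\le C\eta$. For large $C_1$ we get $\mathcal W(L)\le\eta^2$, which proves the first claim. The second follows from (13). ∎

## 6 Conclusions and Open Questions

For high-dimensional least squares, the models learned by FTRL-Proximal and RDA follow an explicit product law. Correlations affect how quickly this law is reached, but not the law itself. Comparing a linearized update with an implicit one reduces to comparing two temperatures, even though the two see different gradients.

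Our features are dense and well conditioned, and we need more examples than dimensions. Sparse features, such as word counts, are not covered. The limits on the learning rate come from Lemmas 5 and 10, and we do not know whether the law holds for implicit updates at every rate. For log-loss we have only the leading order in $\eta$, and an exact law at a fixed learning rate remains open.

## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 58, 2012.
- N. Campolongo and F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51, 2023.
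- S.-K. Chao and G. Cheng. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.
- E. Collins-Woodfin and E. Paquette. High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847, 2023.
- T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55, 2019. arXiv:1703.07707.
- J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 49, 2021.
- J. Duchi and Y. Singer. Efficient learning using forward-backward splitting. *NIPS*, 2009.
- A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 20, 2019.
- M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016. arXiv:1508.04093.
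- B. García Malaxechebarría, C. Paquette, M. Fazel and D. Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177, 2026.
- T. Hu and D. Chklovskii. Sparse LMS via online linearized Bregman iteration. *ICASSP*, 2014.
- S. Lee and S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 13, 2012.
- S. Mandt, M. Hoffman and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 18, 2017.
- H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.
- H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.
- H. B. McMahan et al. Ad click prediction: a view from the trenches. *KDD*, 2013.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.
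- C. Poon, J. Liang and C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*, 2018.
- J. Steinhardt, S. Wager and P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
- P. Toulis and E. Airoldi. Asymptotic and finite-sample properties of estimators based on stochastic gradients. *Ann. Statist.*, 45, 2017.
- C. Wang, J. Mattingly and Y. M. Lu. Scaling limit: exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA. arXiv:1712.04332, 2017.
- B. Widrow, J. McCool, M. Larimore and C. R. Johnson. Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proc. IEEE*, 64, 1976.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.
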